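# A Short Proof of the Finite-Sample Bounds for Mini-Batch Mean-Volatility Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-volatility objective trades the expected return of a policy against the variance of its per-step reward. Eldowa showed that a mini-batch actor-critic algorithm with a linear temporal difference (TD) critic reaches expected squared gradient norm $\epsilon$, up to the critic's approximation error, with $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ samples. The result assumes bounded rewards and features, a bounded Lipschitz score, uniform ergodicity, and uniformly negative definite TD matrices. We give a short proof of this result and of the underlying critic and actor bounds. The algorithm is unchanged, all the original parameter choices are covered, and no constant gets worse. One lower bound on a likelihood ratio supplies both the gradient formula and the ascent inequality. The proof needs no perturbation theory for Markov chains, no moments beyond the second, and no earlier convergence theorem.

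**Keywords:** Risk-Averse Reinforcement Learning, Mean-Volatility, Actor-Critic, Likelihood Ratio, Sample Complexity.

## Introduction

A risk-averse agent cares about how much its rewards fluctuate as well as about their mean. The mean-volatility objective of Bisi et al. [1] expresses this by penalizing the variance of the per-step reward. It can be optimized by running standard methods on a transformed reward. The transformation involves the expected return of the current policy, so it must be estimated, and it changes at every update.

In his thesis [2], Eldowa proved that these complications do not increase the order in $\epsilon$ of the sample complexity of mini-batch actor-critic. A conference paper with Bisi and Restelli followed [3]. The proof in [2] extends the risk-neutral analysis of Xu, Wang and Liang [4], from which it imports the convergence theorem for the critic and several other estimates. It handles the changing reward by showing in turn that the occupancy measure, the expected return, the transformed action values and the gradient are Lipschitz in the policy parameter.

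### Contributions

We reprove the main result of [2], namely the actor's bound (Theorem 5.2 there), together with the critic's bound (Theorem 5.1) and both complexity corollaries. We use the assumptions of [2], except that we drop its separate total variation condition on the policies. The table shows what each step replaces.

| Step | In [2] | Here |
|---|---|---|
| Gradient and ascent | The gradient theorem of [1] and four Lipschitz lemmas, resting on two lemmas of [4] | $x\ge1+\log x$, and discarding a nonnegative square |
| Estimated return | Third and fourth moments, and the variance of a squared sample mean | Factoring a difference of squares |
| Critic | Theorem 4 of [4] | A covariance sum and the triangle inequality in $L^2$ |
| Actor's noise and bias | Two further estimates from [4] | The same covariance sum, and Jensen's inequality |

Several ingredients are known. Bounding a likelihood ratio below by one plus its logarithm underlies the surrogate objectives of Dayan and Hinton [5] and Le Roux [6]. We combine that bound with the fact that the ratio has mean one, which yields a two-sided Taylor estimate for rewards of either sign. Smoothness bounds that avoid ergodicity appear in [7, 8], where they come from estimating Hessians. Freezing the mean inside a variance is the pseudo-mean device of Xia [9], used in dual form by Zhang, Liu and Whiteson [10]. The gradient formulas we derive are those of [11] and [1].

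The contraction of the mean TD update is standard (see [12]), as are the covariance sum and the telescoping argument for inexact gradient ascent. Mitra [13] gives a simple inductive analysis of single-sample TD, with an error floor controlled by the step-size. Here the floor must instead decrease with the batch size.

### Outline

- Section 1 defines the objective.
- Section 2 states the algorithm and the assumptions, then analyzes the return estimate, the critic and the actor.
- Appendix A proves the covariance bound shared by the critic and the actor.

## 1 Problem Setting

Consider a Markov decision process $\langle\mathcal S,\mathcal A,P,R,\gamma,\mu_0\rangle$ with measurable state and action spaces, $|R|\le R_{\max}$, and $0\le\gamma<1$. Policies have positive densities $\pi_\theta(a|s)$, differentiable in $\theta\in\mathbb R^{d_\theta}$, with score $\psi_\theta=\nabla_\theta\log\pi_\theta$. Vector norms are Euclidean.

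Let $P_\theta$ be the state transition kernel under $\pi_\theta$, and let $\mathbb E_\theta$ denote expectation over its trajectories from $\mu_0$. The discounted state distribution $d_\theta=(1-\gamma)\sum_{n\ge0}\gamma^n\mu_0P_\theta^n$ satisfies

$$d_\theta=(1-\gamma)\mu_0+\gamma\, d_\theta P_\theta. \tag{1.1}$$

For a state distribution $\nu$, we write $\mathbb E_\nu$ for expectation over one transition $x=(s,a,s')$, where $s\sim\nu$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$.

A bounded measurable reward $f$ has normalized return and value function

$$F_f(\theta)=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb E_\theta f(s_n,a_n)=\mathbb E_{d_\theta}f,\qquad V_\theta^f(s)=\mathbb E_\theta\Big[\sum_{n\ge0}\gamma^nf(s_n,a_n)\,\Big|\,s_0=s\Big].$$

Fix a risk parameter $\lambda\ge0$ and define

$$r_y=R-\lambda(R-y)^2,\qquad J_\theta=F_R(\theta),\qquad \eta(\theta)=F_{r_{J_\theta}}(\theta).$$

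The function $\eta$ is the *mean-volatility objective*. We write $V^\lambda_\theta$ for $V_\theta^f$ with $f=r_{J_\theta}$. Both $|\eta|$ and, when $|y|\le R_{\max}$, $|r_y|$ are bounded by

$$R_\lambda:=R_{\max}+4\lambda R_{\max}^2.$$

## 2 Analyzing the Actor-Critic Algorithm

### 2.1 The Algorithm

Given features $\phi:\mathcal S\to\mathbb R^{d_\omega}$, define the TD error

$$\delta_{y,\omega}(x)=r_y(s,a)+\gamma\phi(s')^\top\omega-\phi(s)^\top\omega.$$

Transitions $x_i=(s_i,a_i,s_i')$, with $a_i\sim\pi_\theta(\cdot|s_i)$ and $s_i'\sim P(\cdot|s_i,a_i)$, come from one of two chains. The *ordinary chain* sets $s_{i+1}=s_i'$. The *restart chain* does so with probability $\gamma$, and otherwise draws $s_{i+1}\sim\mu_0$.

The following procedure is Algorithm 5.1 of [2], with its subroutines written out. Each mini-batch starts where the preceding one ended, and the first starts from $\mu_0$.

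**Algorithm 2.1.** Fix $\theta_0$ and $\omega_0$. For $t=0,\dots,T-1$, act with $\pi_{\theta_t}$ as follows.

1. **Return estimate.** Let $\hat J$ be the average of $(1-\gamma)\sum_{n<T_J}\gamma^nR(s_n,a_n)$ over $L$ fresh independent trajectories from $\mu_0$.
2. **Critic.** For $k=0,\dots,T_c-1$, take $M$ transitions of the ordinary chain and set
$$\omega_{k+1}=\omega_k+\frac\beta M\sum_{i<M}\delta_{\hat J,\omega_k}(x_i)\phi(s_i).$$
Call the result $w_t=\omega_{T_c}$.
3. **Actor.** Take $B$ transitions of the restart chain and set
$$v_t=\frac1B\sum_{i<B}\delta_{\hat J,w_t}(x_i)\psi_{\theta_t}(s_i,a_i),\qquad\theta_{t+1}=\theta_t+\alpha v_t.$$

Output $\theta_{\hat T}$, where $\hat T$ is independent and uniform on $\{1,\dots,T\}$.

### 2.2 Preliminaries

We keep the normalizations of [2].

**Assumption 2.1.** *For all $\theta,s,a$, we have $\|\phi(s)\|\le1$ and $\|\psi_\theta(s,a)\|\le1$, and the map $\theta\mapsto\psi_\theta(s,a)$ is $L_\psi$-Lipschitz.*

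**Assumption 2.2 (Uniform Ergodicity).** *There are $\kappa>0$ and $\rho\in(0,1)$ such that, for every policy, starting state and $n\ge0$, the law of $s_n$ in either chain is within $\kappa\rho^n$ of that chain's stationary law in total variation.*

We denote the stationary law of the ordinary chain by $\mu_\theta$. By (1.1), that of the restart chain is $d_\theta$. Assumption 2.2 enters the estimates only through Lemma A.1, via the constant

$$\tau:=1+\frac{\kappa\rho}{1-\rho}=\frac{1+(\kappa-1)\rho}{1-\rho}.$$

The mean TD update is $A_\theta\omega+b_\theta(y)$, where

$$A_\theta=\mathbb E_{\mu_\theta}\big[\phi(s)(\gamma\phi(s')-\phi(s))^\top\big],\qquad b_\theta(y)=\mathbb E_{\mu_\theta}[r_y(s,a)\phi(s)].$$

**Assumption 2.3.** *There are positive constants $C_A,C_b,\lambda_A$ such that, for all transitions, all $\theta$ and $e$, and all $|y|\le R_{\max}$,*

$$\|\phi(s)(\gamma\phi(s')-\phi(s))^\top\|_F\le C_A,\qquad\|r_y(s,a)\phi(s)\|\le C_b,\qquad\langle e,A_\theta e\rangle\le-\tfrac{\lambda_A}2\|e\|^2.$$

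Let $\bar\sigma>0$ be a lower bound on the singular values of the matrices $A_\theta$. The TD fixed point $\omega^*_{\theta,y}=-A_\theta^{-1}b_\theta(y)$ then has norm at most $C_\omega:=C_b/\bar\sigma$. These are the constants of [2, Section 5.2], where uniformity in $\theta$ is implicit. In Section 2.4 they need only be valid for the policy being evaluated.

Finally, set

$$\omega_\theta^*=\omega^*_{\theta,J_\theta},\qquad\xi_{appr}=\sup_\theta\,\mathbb E_{d_\theta}\big|V_\theta^\lambda(s)-\phi(s)^\top\omega^*_\theta\big|^2.$$

### 2.3 Analyzing the Return Estimate

The estimate $\hat J$ affects the algorithm only through the reward $r_{\hat J}$, so we measure its error there.

**Proposition 2.1.** *For a fixed policy with return $J$, the error $\Delta=\|r_{\hat J}-r_J\|_\infty$ satisfies*

$$\mathbb E\Delta^2\le\zeta_J:=16\lambda^2R_{\max}^4\Big(\gamma^{2T_J}+\frac1L\Big).$$

*Proof.* We have $r_{\hat J}-r_J=\lambda(\hat J-J)(2R-\hat J-J)$ and $|J|,|\hat J|\le R_{\max}$. Hence $\Delta\le4\lambda R_{\max}|\hat J-J|$. The bias of $\hat J$ is at most $\gamma^{T_J}R_{\max}$ in absolute value, and its variance is at most $R_{\max}^2/L$. □

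The corresponding quantity in [2] is $\xi_J=\zeta_J+2\lambda^2R_{\max}^4(7L^{-2}+5L^{-3})\ge\zeta_J$.

### 2.4 Critic's Analysis

We track the root mean square error. The triangle inequality then separates the contraction from the noise, so their correlation never has to be estimated.

**Theorem 2.1 (Critic's Bound).** *Fix $\theta$ and let Assumptions 2.1 to 2.3 hold. Suppose $0<\beta\le\lambda_A/(8C_A^2)$ and $M\ge384\,\tau C_A^2/\lambda_A^2$. Put $q=1-\lambda_A\beta/4$ and $K=C_AC_\omega+C_b$. Then, from any starting state,*

$$\mathbb E\|\omega_{T_c}-\omega_\theta^*\|^2\le4q^{T_c}\|\omega_0-\omega_\theta^*\|^2+\frac{384\,\tau K^2}{\lambda_A^2M}+\frac{2+4q^{T_c}}{\bar\sigma^2}\,\zeta_J.$$

*Proof.* Let $e_k=\omega_k-\omega^*_{\theta,\hat J}$ and $z_k=\mathbb E[\|e_k\|^2\mid\hat J]^{1/2}$. The update reads

$$e_{k+1}=(I+\beta A_\theta)e_k+\beta n_k,$$

where $n_k$ is the batch average minus its stationary mean $A_\theta e_k$. Since $\lambda_A/2\le\|A_\theta\|\le C_A$ in operator norm, we have $\lambda_A\beta\le1/2$ and

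$$\|I+\beta A_\theta\|\le\big(1-\lambda_A\beta+\beta^2C_A^2\big)^{1/2}\le\big(1-\tfrac78\lambda_A\beta\big)^{1/2}\le1-\tfrac7{16}\lambda_A\beta.$$

Put $c=\sqrt{12\tau/M}$, so that $cC_A\le\lambda_A/\sqrt{32}\le\frac3{16}\lambda_A$. Given the past, batch $k$ averages a fixed function of norm at most $C_A\|e_k\|+K$. Lemma A.1 therefore bounds the conditional mean of $\|n_k\|^2$ by $c^2(C_A\|e_k\|+K)^2$. The triangle inequality in $L^2$ gives

$$z_{k+1}\le\big(1-\tfrac7{16}\lambda_A\beta\big)z_k+\beta c\,(C_Az_k+K)\le qz_k+(1-q)\frac{4cK}{\lambda_A}.$$

By convexity of the square, $z_{k+1}^2\le qz_k^2+(1-q)(4cK/\lambda_A)^2$. Iterating,

$$z_{T_c}^2\le q^{T_c}\|e_0\|^2+\frac{192\,\tau K^2}{\lambda_A^2M}.$$

The two fixed points satisfy $\|\omega^*_{\theta,\hat J}-\omega_\theta^*\|\le\|b_\theta(\hat J)-b_\theta(J_\theta)\|/\bar\sigma\le\Delta/\bar\sigma$. Thus

$$\|e_0\|^2\le2\|\omega_0-\omega_\theta^*\|^2+\frac{2\Delta^2}{\bar\sigma^2},\qquad\|\omega_{T_c}-\omega_\theta^*\|^2\le2\|e_{T_c}\|^2+\frac{2\Delta^2}{\bar\sigma^2}.$$

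Combine the last two displays, average over $\hat J$, and apply Proposition 2.1. □

The conditions on $\beta$ and $M$ in [2, Theorem 5.1] imply ours. Its bound has the same form, with $1-\lambda_A\beta/8$ in place of $q$, with $\xi_J$ in place of $\zeta_J$, and with middle term

$$\Big(\frac2{\lambda_A}+2\beta\Big)\frac{384\,\tau(C_A^2C_\omega^2+C_b^2)}{\lambda_AM}.$$

Since $K^2\le2(C_A^2C_\omega^2+C_b^2)$, that theorem follows term by term.

**Corollary 2.1.1 (Critic's Complexity).** *In the setting of Theorem 2.1, let $\epsilon>0$ and $D\ge\|\omega_0-\omega_\theta^*\|$. Then $\mathbb E\|\omega_{T_c}-\omega^*_\theta\|^2\le\epsilon$ whenever*

$$T_c\ge\frac4{\lambda_A\beta}\log\frac{24D^2}\epsilon,\qquad M\ge\frac{2304\,\tau K^2}{\lambda_A^2\epsilon},$$

$$T_J\ge\frac{1}{2(1-\gamma)}\log\frac{192\lambda^2R_{\max}^4}{\bar\sigma^2\epsilon},\qquad L\ge\frac{576\lambda^2R_{\max}^4}{\bar\sigma^2\epsilon},$$

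*where a condition containing $\log0$ is vacuous. For fixed $\beta$, this takes $MT_c+LT_J=\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ samples.*

*Proof.* Use $q\le e^{-\lambda_A\beta/4}$ and $\gamma\le e^{-(1-\gamma)}$. Then $\zeta_J\le\bar\sigma^2\epsilon/9$, and the three terms of Theorem 2.1 are at most $\epsilon/6$, $\epsilon/6$ and $2\epsilon/3$. □

### 2.5 Actor's Analysis

We first expand the return of a fixed reward. The remainder of the likelihood ratio has mean zero and is bounded below, which is enough to bound it in $L^1$.

**Lemma 2.1.** *Under Assumption 2.1, $\mathbb E_{a\sim\pi_\theta(\cdot|s)}\psi_\theta(s,a)=0$ for every $s$. Moreover, for every bounded measurable $f$ and all $\theta,h$,*

$$\big|F_f(\theta+h)-F_f(\theta)-\langle g_f(\theta),h\rangle\big|\le\frac{L_\psi\|f\|_\infty}{1-\gamma}\|h\|^2,$$

*where $g_f(\theta)=\mathbb E_{d_\theta}\big[(f(s,a)+\gamma V_\theta^f(s'))\,\psi_\theta(s,a)\big]$.*

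*Proof.* Along a trajectory, let

$$W_n=\prod_{i=0}^n\frac{\pi_{\theta+h}(a_i|s_i)}{\pi_\theta(a_i|s_i)},\qquad S_n=\sum_{i=0}^n\psi_\theta(s_i,a_i),\qquad D_n=W_n-1-\langle S_n,h\rangle.$$

Since $x-1\ge\log x$ and $\log\pi_\theta$ has an $L_\psi$-Lipschitz gradient,

$$D_n\ge\log W_n-\langle S_n,h\rangle\ge-\tfrac12(n+1)L_\psi\|h\|^2. \tag{2.1}$$

The likelihood ratio $W_n$ has mean one from any starting state. Averaging (2.1) with $n=0$ and $s_0=s$ gives $\langle\mathbb E_a\psi_\theta(s,a),h\rangle\le\frac12L_\psi\|h\|^2$ for every $h$. This forces the score to have mean zero. Consequently $\mathbb E_\theta D_n=0$, and (2.1) yields

$$\mathbb E_\theta|D_n|=2\,\mathbb E_\theta\max\{-D_n,0\}\le(n+1)L_\psi\|h\|^2.$$

Write $f_n=f(s_n,a_n)$. Since $\mathbb E_{\theta+h}f_n=\mathbb E_\theta[W_nf_n]$,

$$\big|\mathbb E_{\theta+h}f_n-\mathbb E_\theta f_n-\langle\mathbb E_\theta[f_nS_n],h\rangle\big|=\big|\mathbb E_\theta[f_nD_n]\big|\le(n+1)L_\psi\|f\|_\infty\|h\|^2.$$

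Sum with weights $(1-\gamma)\gamma^n$. The right side sums to the claimed bound. Exchanging absolutely convergent sums and using the Markov property, the coefficient of $h$ becomes

$$(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb E_\theta\Big[\psi_\theta(s_i,a_i)\sum_{n\ge i}\gamma^{n-i}f_n\Big]=g_f(\theta).\qquad\square$$

The reward that defines $\eta$ changes with the policy. However, recentering a variance at its true mean can only lower it, so this change never works against an ascent step.

**Proposition 2.2.** *Under Assumption 2.1, $\eta$ is differentiable and*

$$\nabla\eta(\theta)=\mathbb E_{d_\theta}\big[(r_{J_\theta}(s,a)+\gamma V^\lambda_\theta(s'))\,\psi_\theta(s,a)\big]. \tag{2.2}$$

*Let $\ell=2L_\psi R_\lambda/(1-\gamma)$. If $\alpha>0$ and $\alpha\ell\le1$, then for all $\theta$ and $v$,*

$$\|\nabla\eta(\theta)\|^2\le\frac2\alpha\big(\eta(\theta+\alpha v)-\eta(\theta)\big)+\|v-\nabla\eta(\theta)\|^2. \tag{2.3}$$

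*Proof.* Fix $\theta$ and freeze the reward $f=r_{J_\theta}$. The identity $\mathbb E(X-y)^2=\operatorname{Var}X+(\mathbb EX-y)^2$ gives

$$\eta(\theta+h)=F_f(\theta+h)+\lambda(J_{\theta+h}-J_\theta)^2.$$

By Lemma 2.1 applied to $R$, the last term is $\mathcal O(\|h\|^2)$ as $h\to0$. The same lemma applied to $f$ then shows that $\eta$ has gradient $g:=g_f(\theta)$ at $\theta$, which is (2.2). The last term is also nonnegative, so

$$\eta(\theta+\alpha v)-\eta(\theta)\ge\alpha\langle g,v\rangle-\frac{\ell\alpha^2}2\|v\|^2\ge\frac\alpha2\big(\|g\|^2-\|v-g\|^2\big).\qquad\square$$

It remains to bound the error of the actor's direction and to sum over the iterations.

**Theorem 2.2 (Actor's Bound).** *Let Assumptions 2.1 to 2.3 hold, and let $\alpha>0$ satisfy $\alpha\ell\le1$. Then*

$$\mathbb E\|\nabla\eta(\theta_{\hat T})\|^2\le\frac{4R_\lambda}{\alpha T}+\frac{48\,\tau(R_\lambda+2C_\omega)^2}B+4\zeta_J+\frac{16}T\sum_{t=0}^{T-1}\mathbb E\|w_t-\omega^*_{\theta_t}\|^2+4\gamma\,\xi_{appr}.$$

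*Proof.* Condition on the history before iteration $t$, and write $\theta=\theta_t$. Consider the function

$$u(x)=\delta_{J_\theta,\omega_\theta^*}(x)\,\psi_\theta(s,a),\qquad\|u\|\le R_\lambda+2C_\omega.$$

Let $\hat u$ be its average over the actor's batch, and let $\bar u=\mathbb E_{d_\theta}u$. Comparing summands gives the first bound below, and Lemma A.1 gives the second:

$$\|v_t-\hat u\|\le\Delta+2\|w_t-\omega_\theta^*\|,\qquad\mathbb E\|\hat u-\bar u\|^2\le\frac{12\,\tau(R_\lambda+2C_\omega)^2}B.$$

Next put $E(s)=V_\theta^\lambda(s)-\phi(s)^\top\omega_\theta^*$. The score has conditional mean zero, so the term $\phi(s)^\top\omega_\theta^*$ contributes nothing to $\bar u$. By (2.2), $\nabla\eta(\theta)-\bar u=\gamma\,\mathbb E_{d_\theta}[E(s')\psi_\theta(s,a)]$. Equation (1.1) gives $\gamma d_\theta P_\theta\le d_\theta$ as measures, so by Jensen's inequality

$$\|\nabla\eta(\theta)-\bar u\|^2\le\gamma^2\,\mathbb E_{d_\theta}[E(s')^2]\le\gamma\,\mathbb E_{d_\theta}[E(s)^2]\le\gamma\,\xi_{appr}.$$

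The square of a sum of four terms is at most four times the sum of their squares. Using Proposition 2.1 and removing the conditioning,

$$\mathbb E\|v_t-\nabla\eta(\theta_t)\|^2\le4\zeta_J+16\,\mathbb E\|w_t-\omega^*_{\theta_t}\|^2+\frac{48\,\tau(R_\lambda+2C_\omega)^2}B+4\gamma\,\xi_{appr}. \tag{2.4}$$

Finally, sum (2.3) over $(\theta,v)=(\theta_t,v_t)$ for $t<T$ and over the additional pair $(\theta_T,\nabla\eta(\theta_T))$. The values of $\eta$ telescope and $|\eta|\le R_\lambda$, so

$$\sum_{t=0}^{T}\|\nabla\eta(\theta_t)\|^2\le\frac{4R_\lambda}\alpha+\sum_{t=0}^{T-1}\|v_t-\nabla\eta(\theta_t)\|^2.$$

Take expectations, divide by $T$, and insert (2.4). □

The algorithm in [2] draws $\hat T$ from $\{1,\dots,T\}$, while the proof there averages over $\{0,\dots,T-1\}$. The last display covers both conventions.

To recover [2, Theorem 5.2], take its step-size $\alpha=1/(8L_\eta)$. The constant $L_\eta$ is defined there as $R_\lambda L_\psi/(1-\gamma)=\ell/2$ plus two nonnegative Lipschitz terms. Hence $\alpha\ell\le1/4$, and Theorem 2.2 applies. Each of its terms is at most the original one:

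| Term | Theorem 5.2 of [2] | Theorem 2.2 |
|---|---|---|
| $L_\eta R_\lambda/T$ | $64$ | $32$ |
| $\tau(R_\lambda+2C_\omega)^2/B$ | $72$ | $48$ |
| Return estimation | $18\,\xi_J$ | $4\,\zeta_J$ |
| Average critic error | $72$ | $16$ |
| $\xi_{appr}$ | $36$ | $4\gamma$ |

**Corollary 2.2.1 (Actor's Complexity).** *In the setting of Theorem 2.2, let $\epsilon>0$. Suppose that $\mathbb E\|w_t-\omega^*_{\theta_t}\|^2\le\epsilon/80$ for all $t<T$, and that*

$$T\ge\frac{20R_\lambda}{\alpha\epsilon},\qquad B\ge\frac{240\,\tau(R_\lambda+2C_\omega)^2}\epsilon,$$

$$T_J\ge\frac1{2(1-\gamma)}\log\frac{320\lambda^2R_{\max}^4}\epsilon,\qquad L\ge\frac{320\lambda^2R_{\max}^4}\epsilon.$$

*Then*

$$\mathbb E\|\nabla\eta(\theta_{\hat T})\|^2\le\epsilon+4\gamma\,\xi_{appr}.$$

*For fixed $\alpha$, and fixed $\beta$ as in Theorem 2.1, all these conditions can be met with $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ samples.*

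*Proof.* Split $4\zeta_J$ into its two summands. Apart from the approximation error, Theorem 2.2 then has five terms, each at most $\epsilon/5$. Corollary 2.1.1, with accuracy $\epsilon/80$ and $D=\|\omega_0\|+C_\omega$, gives the critic condition at every iteration, conditionally on the past. With the smallest admissible parameters there are $\mathcal O(\epsilon^{-1})$ iterations. Each uses $\mathcal O(B+MT_c+LT_J)=\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ samples, including restarts. □

At $\alpha=1/(8L_\eta)$, the conditions of [2, Corollary 5.2.1] imply ours, so that corollary follows as well.

## Conclusions

We obtained the actor-critic guarantees of [2] without comparing the stationary laws, value functions or gradients of two different policies. Risk aversion required only two algebraic facts: the transformed reward is Lipschitz in its centering value, and centering at the true mean maximizes its expectation. The remaining work was one likelihood-ratio inequality, one covariance sum and one contraction.

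### Future Work

We treated the direct critic, which is the one used in the actor-critic algorithm of [2]. A natural next step is a similarly short analysis of the factored method studied in [2, Chapter 4] and [3].

## Appendix A: Auxiliary Lemma

**Lemma A.1.** *Let Assumption 2.2 hold. Let $x_0,\dots,x_{n-1}$ be consecutive transitions of either chain under a fixed policy, from any initial distribution. Let $u$ be a measurable vector-valued function with $\|u\|\le H$, and let $\bar u=\mathbb E_\nu u$, where $\nu$ is the chain's stationary law. Then*

$$\mathbb E\Big\|\frac1n\sum_{i<n}u(x_i)-\bar u\Big\|^2\le\frac{12\,\tau H^2}n.$$

*Proof.* Put $Z_i=u(x_i)-\bar u$, so that $\|Z_i\|\le2H$. Let $\mathcal G_i$ be the history up to and including $s_{i+1}$, which determines $Z_i$. For $m\ge0$, the conditional law of $s_{i+1+m}$ given $\mathcal G_i$ is within $\min\{1,\kappa\rho^m\}$ of $\nu$ in total variation. The function $s\mapsto\mathbb E[u(x)\mid s]$ is bounded by $H$ and has $\nu$-mean $\bar u$. Hence

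$$\big\|\mathbb E[Z_{i+1+m}\mid\mathcal G_i]\big\|\le2H\min\{1,\kappa\rho^m\},\qquad\mathbb E\langle Z_i,Z_{i+1+m}\rangle\le4H^2\min\{1,\kappa\rho^m\}.$$

Since $\sum_{m\ge0}\min\{1,\kappa\rho^m\}\le\tau$ and $\tau\ge1$, expanding the square gives

$$\mathbb E\Big\|\sum_{i<n}Z_i\Big\|^2\le4H^2n+8H^2n\tau\le12H^2n\tau.\qquad\square$$
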